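\documentclass[a4paper,envcountsame]{llncs}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELp}{\ensuremath{\mathcal{EL}^+}}
\newcommand{\ELO}{\ensuremath{\mathcal{ELO}}}
\newcommand{\ELOp}{\ensuremath{\mathcal{ELO}^+}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Bmc}{\mathcal{B}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\scope}{\mathsf{sc}}
\newcommand{\Sol}{\mathsf{Sol}}
\newcommand{\nonempty}{\mathsf{ne}}

\begin{document}
\title{Tight Exponents for Consequence-Based Reasoning and Pinpointing in the \EL{} Family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Consequence-based algorithms derive the entailments of an ontology by applying rules, and
glass-box axiom pinpointing explains an entailment by recording their inferences. We determine,
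up to a factor $n^{o(1)}$, how many inferences are needed in the worst case for ontologies of size
$n$ in the \EL{} family. A single subsumption needs $n^3$ inferences in \EL{} and $n^4$ in \ELp.
When nominals are added, classification needs $n^4$ and $n^5$. Algorithms with polynomially many
inferences must also derive $n^2$, $n^3$, $n^3$ and $n^4$ consequences, respectively. The known
completion rules meet all these bounds. The lower bounds are unconditional and allow arbitrary
rules and auxiliary consequences, even ones tailored to the input, provided that the rules only add
consequences and are correct for every sub-ontology. The lower bounds on inferences also hold
for the length of every pinpointing execution, and for the size of every monotone circuit
computing the pinpointing formulae.
\end{abstract}

\section{Introduction}

Many of the largest ontologies in medicine and biology are written in description logics of the
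\EL{} family~\cite{BBL05}, which underlie the OWL~2~EL profile. These ontologies are too large to
inspect by hand, so their engineers rely on tools both to compute entailments and to explain them.
The first task is usually solved by a \emph{consequence-based algorithm}, which applies rules to the
axioms until nothing new follows~\cite{BBL05,ELK}. The second task, \emph{axiom pinpointing}, asks
for the minimal sets of axioms, or \emph{MinAs}, that yield a given entailment~\cite{SC03,BPS07}.

The two tasks are closely connected. Ozaki and Pe\~naloza~\cite{OP18} gave an abstract definition
of consequence-based algorithms, and showed that each of them extends to a method that computes a
\emph{pinpointing formula}, a monotone Boolean description of all MinAs. Several pinpointing tools
use the same connection: they collect the inferences of a consequence-based algorithm, read them
as Horn clauses, and search these clauses for MinAs~\cite{SV09,AMM15,KS18}.

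The cost of this approach is governed by two quantities. One is the number of \emph{consequences}
that are derived and stored. The other is the number of \emph{inferences}, that is, of rule
instances whose premises are all derived. On an ontology of size $n$, the standard completion
rules have $O(n^3)$ inferences for \EL, and $O(n^4)$ for its extension \ELp{} with role chains.
With nominals, classification repeats the work for every concept name, which costs another factor
of $n$. Both role chains and nominals have prompted refined rules that behave better on typical
inputs~\cite{KKS11,KKS12}. The abstract framework leaves room for far more radical changes, since it
prescribes neither the rules nor the form of the consequences. Can any algorithm in this framework
lower the exponents?

The closest earlier result is due to Kr\"otzsch~\cite{Kr10}. He considered calculi given by a fixed
Datalog program that treats all names alike, and showed that classification needs derived
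predicates of arity three in the presence of role chains or nominals, and of arity four in the
presence of both. This restricts the syntax of such calculi, but it does not bound the number of
inferences, and it does not apply to other kinds of rules. Hardness results for
pinpointing~\cite{BPS07,PS17} concern selecting, counting and enumerating MinAs, which take place
after the inferences have been collected. For the related problems of context-free reachability
and parsing, cubic barriers are known under complexity assumptions~\cite{HM97,ABV18}.

In this work, we show that none of the exponents can be lowered. Table~\ref{tab:results} gives the
results. The lower bounds need no complexity assumption. They hold for every set of rules that only
add consequences and are correct for all sub-ontologies of the input, which is the property that
makes glass-box pinpointing work. Giving up completeness helps little: on our ontologies, sound
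rules that save a factor $n^\varepsilon$ in inferences account for at most an
$n^{-\varepsilon+o(1)}$ fraction of the MinAs. The hard ontologies have acyclic role inclusions and at
most one nominal, so they belong to OWL~2~EL. The bounds concern consequence-based methods, and
are not time bounds for arbitrary algorithms.

\begin{table}[tb]
\caption{Optimal worst-case cost on ontologies of size $n$. An entry $n^c$ stands for an upper
bound $O(n^c)$ and a lower bound $n^{c-o(1)}$. The lower bounds on consequences assume polynomially
many inferences.}
\label{tab:results}
\centering
\begin{tabular}{@{}l@{\qquad}l@{\qquad}c@{\qquad}c@{}}
\toprule
Logic & Task & Consequences & Inferences\\
\midrule
\EL   & one subsumption, or classification & $n^2$ & $n^3$\\
\ELp  & one subsumption, or classification & $n^3$ & $n^4$\\
\ELO  & classification & $n^3$ & $n^4$\\
\ELOp & classification & $n^4$ & $n^5$\\
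\bottomrule
\end{tabular}
\end{table}

The proof uses Razborov's method of approximations~\cite{Ra85,AB87}, which is known to tolerate
cyclic computations~\cite{NM95}. The counterexamples come from parity
constraints~\cite{Ts68,ABD07}; related combinations of these ideas appear in lifting
theorems~\cite{GGKS20,LMMPZ22}. Tight exponents are also known for circuits for conjunctive queries
over semirings such as the tropical one~\cite{FKZ24}, but those bounds do not carry over to Boolean
circuits. The difficulty in our setting is that the ontology must be sparse. For instance, the
nearly cubic monotone bound for detecting triangles~\cite{AB87} gives only $n^{3/2-o(1)}$ when each
edge is an axiom. We therefore index names by words and let each axiom change one letter, much as
in reductions from cliques to cycles in sparse graphs~\cite{LVW18}. We then find shapes of
derivations that force every algorithm to combine three, four or five whole words at once.

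\section{Preliminaries}

We recall the notions that we need from axiom pinpointing and from description logics. We write
$[m]$ for $\{1,\ldots,m\}$, and $\log$ for the binary logarithm.

\subsection{Axiom Pinpointing}

An \emph{ontology} is a finite set $\Tmc$ of axioms. We write $\Tmc\models\gamma$ if it entails the
axiom $\gamma$. A \emph{MinA} for $\gamma$ is a minimal subset of $\Tmc$ that entails $\gamma$. We
regard each axiom of $\Tmc$ as a propositional variable, and each subset of $\Tmc$ as a valuation. A
\emph{pinpointing formula} for $\gamma$ is a monotone Boolean formula that is satisfied by exactly
those $\Tmc'\subseteq\Tmc$ with $\Tmc'\models\gamma$.

\subsection{Description Logics}

The concepts of \ELOp{} are built from concept names $A$, role names $r$ and individual names $o$ by
the grammar
\[
C ::= A \mid \top \mid \{o\} \mid C\sqcap C \mid \exists r.C .
\]
Concepts $\{o\}$ are called \emph{nominals}. An axiom is a concept inclusion $C\sqsubseteq D$, or a
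role inclusion $r\sqsubseteq s$ or $r\circ r'\sqsubseteq s$. Ontologies are called \emph{TBoxes}, and
the \emph{size} of a TBox is its number of symbols, each name counting as one. The logic \ELO{} has
no role inclusions, \ELp{} has no nominals, and \EL{} has neither.

An interpretation $\Imc$ maps concept, role and individual names to subsets, binary relations and
elements of a non-empty domain. It interprets $\top$ as the domain, $\{o\}$ as $\{o^\Imc\}$, $\sqcap$
as intersection, $\circ$ as composition, and $\exists r.C$ as the set of elements with an
$r^\Imc$-successor in $C^\Imc$. It is a \emph{model} of $\Tmc$ if all inclusions of $\Tmc$ hold in it,
and $\Tmc\models\gamma$ if $\gamma$ holds in all models of $\Tmc$.

A reasoning task is given by a set $\Gamma$ of \emph{goals} $A\sqsubseteq B$, where $A,B$ are concept
names occurring in $\Tmc$. In \emph{subsumption} there is one goal. In \emph{classification}, all
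such inclusions are goals.

\begin{example}\label{exa:tbox}
Consider the TBox with the five axioms
\[
\alpha_i: A\sqsubseteq\exists r.D_i,\qquad \beta_i: D_i\sqsubseteq E\quad(i=1,2),\qquad
\beta_3:\exists r.E\sqsubseteq B .
\]
The goal $A\sqsubseteq B$ has two MinAs, and
$((\alpha_1\land\beta_1)\lor(\alpha_2\land\beta_2))\land\beta_3$ is a pinpointing formula for it.
\end{example}

\section{Consequence-based Algorithms}\label{sec:cb}

We follow~\cite{OP18}, except that a rule with several conclusions is split into one rule for each.
A \emph{rule} $\Bmc\to\alpha$ has a finite set $\Bmc$ of premises and a conclusion $\alpha$. Premises
and conclusions are arbitrary \emph{objects}: they may be axioms, formulae of another logic, or have
no logical meaning. Rules are ground, so a rule schema stands for all of its instances. Replacing an
axiom by axioms in normal form is expressed by rules with one premise.

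A \emph{consequence-based algorithm} starts from the input TBox and repeatedly adds the missing
conclusion of a rule whose premises are present. We assume that this terminates, and call the result
the \emph{saturated state}. The \emph{inferences} of the algorithm on $\Tmc$ are the rules whose
premises all belong to the saturated state.

In the \emph{pinpointing extension}~\cite{OP18}, each object is labelled by a monotone formula.
Initially, each axiom of $\Tmc$ is labelled by its variable, and every other object by false. A rule
$\Bmc\to\alpha$ is applicable if the conjunction $\varphi$ of the labels of $\Bmc$ does not imply the
label of $\alpha$. Its application adds $\varphi$ to that label as a disjunct. An \emph{execution}
applies rules, in any order, until none is applicable.

Our lower bounds use only the following property, which is also what the tools based on Horn
clauses require~\cite{SV09,KS18}.

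\begin{definition}[Correctness]\label{def:correct}
Let $\Tmc$ be a TBox and $\Gamma$ a set of goals. A set $\Rmc$ of rules is \emph{sound} if, for all
$\Tmc'\subseteq\Tmc$, every goal that $\Rmc$ derives from $\Tmc'$ is entailed by $\Tmc'$. It is
\emph{correct} if, in addition, it derives from each $\Tmc'\subseteq\Tmc$ every goal entailed by
$\Tmc'$. We write $\cons(\Rmc)$ for the number of distinct conclusions of $\Rmc$.
\end{definition}

An algorithm is correct if its rules are correct for every input. For a fixed set of rules, this is
ordinary soundness and completeness. The definition also allows the rules to be chosen after
inspecting $\Tmc$, at any computational cost.

\begin{lemma}\label{lem:transfer}
Let $\Tmc$ be a TBox and $\Gamma$ a set of goals.
\begin{enumerate}
\item The inferences of a correct algorithm on $\Tmc$ form a correct set of rules.
\item So do the rules applied in any execution of its pinpointing extension.
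\item A monotone circuit with $W$ wires that computes a pinpointing formula for each goal yields a
correct set of at most $W+|\Gamma|+1$ rules.
\end{enumerate}
\end{lemma}
\begin{proof}
Subsets of a sound set of rules are sound. For~1, a derivation from $\Tmc'\subseteq\Tmc$ stays within
the saturated state of $\Tmc$. For~2, consider the objects whose final label is satisfied by
$\Tmc'$. They include $\Tmc'$, and they are closed under all rules because no rule is applicable.
Hence they include every goal entailed by $\Tmc'$. By induction on the execution, each of them is
derivable from $\Tmc'$ with the rules that were applied. For~3, take the gates as objects, with the
axioms as input gates. Use one rule for each $\land$-gate, for each wire into an $\lor$-gate, for
each goal, and for the constant true. \qed
\end{proof}

The standard algorithm for \ELp{} is \emph{completion}~\cite{BBL05}. It first replaces each axiom by
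axioms of the forms shown in the middle column of Table~\ref{tab:rules}, where $C,D,D',E$ are
\emph{basic concepts}: concept names, $\top$ or, later, nominals. This increases the size linearly.
We use separate fresh names for each axiom, so that the normal form of any sub-TBox entails the same
goals as that sub-TBox. The rules are instantiated with the axioms and basic concepts of the normal
form of $\Tmc$.

\begin{table}[tb]
\caption{The completion rules.}
\label{tab:rules}
\centering
\begin{tabular}{@{}l@{\quad}l@{\qquad}l@{\qquad}l@{}}
\toprule
& Derived premises & Axiom premise & Conclusion\\
\midrule
1: & & & $C\sqsubseteq C$, \ $C\sqsubseteq\top$\\
2: & $C\sqsubseteq D$ & $D\sqsubseteq E$ & $C\sqsubseteq E$\\
3: & $C\sqsubseteq D$, \ $C\sqsubseteq D'$ & $D\sqcap D'\sqsubseteq E$ & $C\sqsubseteq E$\\
4: & $C\sqsubseteq D$ & $D\sqsubseteq\exists r.E$ & $C\sqsubseteq\exists r.E$\\
5: & $C\sqsubseteq\exists r.D$, \ $D\sqsubseteq D'$ & $\exists r.D'\sqsubseteq E$ & $C\sqsubseteq E$\\
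6: & $C\sqsubseteq\exists r.D$ & $r\sqsubseteq s$ & $C\sqsubseteq\exists s.D$\\
7: & $C\sqsubseteq\exists r.D$, \ $D\sqsubseteq\exists r'.E$ & $r\circ r'\sqsubseteq s$ & $C\sqsubseteq\exists s.E$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
On the TBox from Example~\ref{exa:tbox}, two instances of Rule~5 conclude $A\sqsubseteq B$, one
through $D_1$ and one through $D_2$. They are two inferences with a single consequence. The
pinpointing extension must apply both.
\end{example}

\begin{proposition}\label{prop:upper}
Let $a=2$ for \EL{} and $a=3$ for \ELp. For a TBox of size $n$, completion gives a set of
$O(n^{a+1})$ rules with $O(n^a)$ conclusions that is correct for classification.
\end{proposition}
\begin{proof}
The rules derive an inclusion between concept names iff it is entailed~\cite{BBL05}. An instance of
Rules~1--6 is determined by at most one axiom and two basic concepts, and an instance of Rule~7 by
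one axiom and three basic concepts. Rules~1--5 have $O(n^2)$ conclusions, and Rules~6 and~7 have
$O(n^3)$. For \EL, the last two rules have no instances. \qed
\end{proof}

\section{The Hard Ontologies}\label{sec:hard}

We build TBoxes whose MinAs all have the shape of a fixed directed graph $G=(V,E)$ without loops.
Each MinA corresponds to a labelling of the vertices by words from $[m]^k$, where $m,k\ge2$. The TBox
has only slightly more than $m^k$ axioms, but it allows any two words at the ends of an edge.

Each edge is declared to be a \emph{concept edge} or a \emph{role edge}. For an edge $e$, an index
$0\le i\le k$ and a word $w\in[m]^k$, let $e^i_w$ be a concept name or a role name, accordingly. The
TBox $\Tmc(m,k)$ consists of:
\begin{itemize}
\item the \emph{step axioms} $e^{i-1}_w\sqsubseteq e^i_{w'}$, for all $e\in E$, $i\in[k]$ and words
$w,w'$ that agree outside coordinate $i$;
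\item one or two \emph{vertex axioms} for each $u\in V$ and $w\in[m]^k$, specified below, whose size
is bounded in terms of $G$;
\item in Section~\ref{sec:nominals} only, one \emph{global axiom}.
\end{itemize}
Its size is $O(km^{k+1})$. For any words $y,y'$, exactly one chain of step axioms leads from $e^0_y$
to $e^k_{y'}$. It overwrites $y$ with $y'$ from left to right.

\begin{example}
For $k=3$, the chain from $123$ to $456$ is
$e^0_{123}\sqsubseteq e^1_{423}\sqsubseteq e^2_{453}\sqsubseteq e^3_{456}$. Its second axiom reveals
the last two letters of the first word and the first two letters of the second.
\end{example}

A \emph{position} is an element of $P:=V\times[k]$, and a \emph{letter} is an element of
$P\times[m]$. An \emph{assignment} is a function $x:P\to[m]$; it gives a word $x_u$ to each vertex
$u$. We identify partial assignments with sets of letters. Each axiom $\beta$ has a partial
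assignment $\scope(\beta)$ as its \emph{scope}:
\begin{itemize}
\item for a vertex axiom of $u$ and $w$, it maps $(u,j)$ to $w_j$ for all $j\in[k]$;
\item for the step axiom $e^{i-1}_w\sqsubseteq e^i_{w'}$ with $e=(u,v)$, it maps $(u,j)$ to $w_j$ for
$j\ge i$, and $(v,j)$ to $w'_j$ for $j\le i$;
\item for the global axiom, it is empty.
\end{itemize}
Let $\Tmc_x:=\{\beta\mid\scope(\beta)\subseteq x\}$. Apart from the global axiom, $\Tmc_x$ consists
of the vertex axioms of $u$ and $x_u$ for each vertex $u$, and the chain from $x_u$ to $x_v$ for each
edge $(u,v)$.

\begin{definition}[Encoding]
The TBoxes $\Tmc(m,k)$, together with their goals, \emph{encode} $G$ if a subset of $\Tmc(m,k)$
entails some goal exactly when it contains $\Tmc_x$ for some assignment $x$.
\end{definition}

We use two graphs. Each has a \emph{root} $\rho$ and $3L$ \emph{marked} vertices, where $L\ge8$ is a
power of two.

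The \emph{necklace} consists of $\rho$ and three \emph{beads}. Bead $j$ has an entry $b_j$, an exit
$b'_j$, a directed path from $b_j$ to $b'_j$ whose $L$ inner vertices are marked, and the chord
$(b_j,b'_j)$. The beads are joined by the three \emph{links} $b'_1\to b_2$, $b'_2\to b_3$ and
$b'_3\to\rho\to b_1$. All edges are concept edges.

The \emph{Halin graph} is obtained from a plane tree in which a centre is adjacent to the roots of
three complete binary trees, the \emph{branches}, with $L$ leaves each. The leaves
$v_0,\ldots,v_{3L-1}$, in cyclic order, are the marked vertices, and $\rho=v_0$. They are joined by
the \emph{rim}, a cycle $v_0\to v_1\to\cdots\to v_{3L-1}\to v_0$ of concept edges. The edges of the
tree are role edges, directed towards $\rho$. The leaves from which a given tree edge is reached
within the tree form an interval of $v_1,\ldots,v_{3L-1}$. The two edges entering an inner vertex
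have adjacent intervals, and we list the earlier one first.

Table~\ref{tab:axioms} gives the vertex axioms, which use two further concept names $A,B$ and a role
name $t$. The only goal is $A\sqsubseteq B$. The necklace yields an \EL{} TBox with a single role
name, and the Halin graph an \ELp{} TBox with acyclic role inclusions.

\begin{table}[tb]
\caption{The vertex axioms for a word $w$. For an incoming edge $e$, the name $e_w$ stands for
$e^k_w$. For an outgoing edge $f$, the name $f_w$ stands for $f^0_w$.}
\label{tab:axioms}
\centering
\begin{tabular}{@{}l@{\quad}l@{\quad}l@{\quad}l@{\quad}l@{}}
\toprule
Graph & Vertex & In & Out & Axioms\\
\midrule
necklace & root & $e$ & $f$ & $A\sqsubseteq\exists t.f_w$, \quad $\exists t.(f_w\sqcap e_w)\sqsubseteq B$\\
& entry & $e$ & $f,g$ & $e_w\sqsubseteq\exists t.(f_w\sqcap g_w)$\\
& marked & $e$ & $f$ & $e_w\sqsubseteq f_w$\\
& exit & $d,e$ & $f$ & $\exists t.(d_w\sqcap e_w)\sqsubseteq f_w$\\
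\midrule
Halin & root & $e,r$ & $f$ & $A\sqsubseteq\exists t.f_w$, \quad $\exists t.(f_w\sqcap\exists r_w.e_w)\sqsubseteq B$\\
& other leaf & $e$ & $f,s$ & $e_w\sqsubseteq\exists s_w.f_w$\\
& inner & $r,r'$ & $s$ & $r_w\circ r'_w\sqsubseteq s_w$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:encode}
These TBoxes encode the necklace and the Halin graph, respectively.
\end{lemma}
\begin{proof}
Let $f$ be the edge leaving $\rho$, and $e$ the concept edge entering it. We first show that
$\Tmc_x\models A\sqsubseteq B$. The step axioms give $d^0_{x_u}\sqsubseteq d^k_{x_v}$ for each edge
$d=(u,v)$. In the necklace, the conjunction of the two names leaving $b_j$ thus implies the
conjunction of the two names entering $b'_j$. Hence the name entering $b_j$ implies the name leaving
$b'_j$. Going around the necklace gives $f^0_{x_\rho}\sqsubseteq e^k_{x_\rho}$. In the Halin graph,
every instance of $f^0_{x_\rho}$ starts a path that follows the roles leaving
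$v_1,\ldots,v_{3L-1}$ and ends in an instance of $e^k_{x_\rho}$. The role inclusions compose this
path to the role entering $\rho$. In both cases the root axioms give $A\sqsubseteq B$.

Conversely, let $\Tmc'\models A\sqsubseteq B$. Start with one element $\delta$ in $A$, and apply the
axioms of $\Tmc'$ exhaustively from left to right. An axiom with an existential restriction on the
right creates one fresh child of each element to which it applies. This produces a model of $\Tmc'$,
so $\delta$ is put into $B$. That is done by the second root axiom for some word $x_\rho$, through a
child $\delta'$ of $\delta$ in $f^0_{x_\rho}$. This child was created by the first root axiom for
$x_\rho$, and it belongs to no other $f^0_w$. We trace the construction backwards to find the other
words. Observe that a name $d^k_{y'}$ holds of an element or a pair only if some $d^0_y$ holds of it
and $\Tmc'$ contains the chain from $y$ to $y'$.

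In the necklace, names of link edges hold only at children of $\delta$, and names of edges of bead
$j$ only at elements created by an axiom of $b_j$. The name $e^k_{x_\rho}$ at $\delta'$ traces back
to the axiom of $b'_3$ for some word $x_{b'_3}$, applied through a child $\delta''$ of $\delta'$. This
child was created by the axiom of $b_3$ for a single word $x_{b_3}$. Both names required at
$\delta''$ trace back to this axiom, one along the chord and one along the path; the latter provides
words for the marked vertices of the bead. The name entering $b_3$ with word $x_{b_3}$ holds at
$\delta'$, so we can continue in the same way through the other two beads. We end at a name $f^0_w$
that holds at $\delta'$, whence $w=x_\rho$. The words found form an assignment $x$ with
$\Tmc_x\subseteq\Tmc'$.

In the Halin graph, let $\delta$ have depth $0$. An element of depth $j+1$ is created by an axiom of
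$v_j$. Its concept names belong to the rim edge leaving $v_j$, and they trace back to the axiom that
created it. By induction on the tree, a role name of an edge with interval $v_i,\ldots,v_j$ only
relates elements of depth $i$ to their descendants of depth $j+1$. So the second root axiom used a
descendant $\delta''$ of $\delta'$ of depth $3L$. The axioms that created the path from $\delta$ to
$\delta''$ provide one word for each leaf, and the concept names on this path provide the chains
for all rim edges. The role connecting $\delta'$ to $\delta''$ traces back through pairs of elements
of the same path. This provides words for the inner vertices and chains for the tree edges, and it
ends at the axioms that created the path. Again $\Tmc_x\subseteq\Tmc'$. \qed
\end{proof}

The sets $\Tmc_x$ are distinct and have equal cardinality, so they are exactly the MinAs for the
goal. The exponents come from the following property of the two graphs. Paths and components
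ignore the directions of the edges from now on.

\begin{definition}[Robustness]
A connected graph with $3L$ marked vertices is \emph{$(a,L)$-robust} if it has a path consisting of
$L$ marked vertices, and
\begin{enumerate}
\item[(G1)] after deleting at most $a-1$ vertices, all remaining marked vertices lie in one component;
\item[(G2)] after deleting at most $a$ vertices, some component has more than $3L/2$ marked vertices.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:robust}
The necklace is $(2,L)$-robust and the Halin graph is $(3,L)$-robust.
\end{lemma}
\begin{proof}
Both graphs have the required path. Note that $2L-2>3L/2$.

The necklace has a Hamiltonian cycle, which gives (G1). Now delete at most two vertices. If two of
them lie in one bead, then the other two beads and the link between them are intact. Otherwise, each
bead stays connected because it is a cycle, and one of the three vertex-disjoint links is intact. In
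both cases some component has at least $2L-2$ marked vertices.

In the Halin graph, if at most one leaf is deleted, then the rim connects the remaining leaves. If
no inner vertex is deleted, then the tree connects them. This gives (G1), and it gives (G2) unless
two leaves and one inner vertex are deleted. If that vertex lies in a branch, then the other two
branches are joined through the centre. If it is the centre, then each branch stays connected, and
one of the three vertex-disjoint rim edges between different branches is intact. Again some
component has at least $2L-2$ marked vertices. \qed
\end{proof}

\section{The Lower Bound}\label{sec:lower}

Throughout this section, we fix integers $a\ge2$, $K\ge a+1$ and $L\ge a(K+1)$, and an $(a,L)$-robust
graph $G$ with root $\rho$ and maximum degree $\Delta$. We assume that the TBoxes $\Tmc=\Tmc(m,k)$
encode $G$.

The argument has three steps. We first define a random sub-TBox that entails no goal, although no
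small set of letters reveals this. We then attach to each object of a sound set of rules some small
sets of letters, its terms, and use the random sub-TBox to show that no goal has a term. Finally, we
observe that a derivation of a goal from $\Tmc_x$ must at some point pass from objects with a term
inside $x$ to an object without one, and that each rule does so for very few $x$.

We run the argument with two choices of thresholds $\theta\le\eta$:
\begin{equation}\label{eq:choices}
\theta=\eta=(a+1)k \qquad\text{or}\qquad \theta=ak,\quad \eta=(K+1)k .
\end{equation}
The first will count rules and the second conclusions. A set of positions or letters is
\emph{narrow} if it has fewer than $\theta$ elements. All scopes are narrow, as $k+1<2k$.

For $D\subseteq P$, let $G_D$ be the graph on $V$ that keeps the edge between $u$ and $v$ if, for
some $i$, neither $(u,i)$ nor $(v,i)$ is in $D$. We use an averaging argument familiar from the
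treewidth of product graphs~\cite{KOY14}. If $|D|<(j+1)k$, then for some $i$ the set
$Z=\{u\mid(u,i)\in D\}$ has at most $j$ elements. Hence
\begin{equation}\label{eq:average}
|D|<(j+1)k \quad\Longrightarrow\quad G_D\supseteq G-Z \text{ for some $Z$ with } |Z|\le j .
\end{equation}
In particular, if $|D|<(a+1)k$, then by (G2) the graph $G_D$ has a unique component with more than
half of the marked vertices. We denote it by $H(D)$.

\begin{lemma}\label{lem:common}
For both choices in~\eqref{eq:choices} and every $D\subseteq P$ with $|D|<\eta$, there is a vertex
that belongs to $H(D')$ for all narrow $D'\subseteq D$.
\end{lemma}
\begin{proof}
If $D'\subseteq D$, then $G_D\subseteq G_{D'}$. For the first choice, this gives
$H(D)\subseteq H(D')$. For the second, the path of $L$ marked vertices contains $K+1$ disjoint
subpaths with $a$ vertices each. By~\eqref{eq:average}, one of them is a path in $G_D$, and hence in
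each $G_{D'}$. If $D'$ is narrow, then by~\eqref{eq:average} and (G1) the component $H(D')$ misses at
most $a-1$ marked vertices. So it meets this subpath, and therefore contains it. \qed
\end{proof}

We now define the random sub-TBox. A \emph{colour} for the position $(u,i)$ is a vector of bits, one
for each edge incident to $u$. A \emph{colouring} $c$ gives a colour to every position. Consider the
conditions
\begin{align}
c(u,i)_e&=c(v,i)_e &&\text{for } e=(u,v)\in E,\ i\in[k],\label{eq:edge}\\
\textstyle\sum_{i\in[k]}\sum_{e\ni u}c(u,i)_e&\equiv
\begin{cases}1&\text{if }u=\rho\\0&\text{otherwise}\end{cases}\pmod 2
&&\text{for } u\in V.\label{eq:vertex}
\end{align}
No colouring satisfies all of them, since under~\eqref{eq:edge} the left-hand sides
of~\eqref{eq:vertex} add up to an even number. Let $\Sol(u)$ be the set of colourings that violate
condition~\eqref{eq:vertex} for $u$, and no other condition. The zero colouring belongs to
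$\Sol(\rho)$. If $e$ joins $u$ and $v$, then flipping the bits $c(u,i)_e$ and $c(v,i)_e$ maps
$\Sol(u)$ to $\Sol(v)$. Thus every $\Sol(u)$ is non-empty. Moreover, if $u$ and $v$ are connected in
$G_D$, then all flips can be made outside $D$, so $\Sol(u)$ and $\Sol(v)$ have the same restrictions
to $D$.

Let $\chi$ give each letter a uniformly random colour for its position, independently of the other
letters. A partial assignment $\sigma$ then induces the partial colouring
$\chi_\sigma:\pi\mapsto\chi(\pi,\sigma(\pi))$. The sub-TBox $\Tmc^\chi$ contains a step axiom $\beta$
for $e$ and $i$ if $\chi_{\scope(\beta)}$ satisfies~\eqref{eq:edge} for $e$ and $i$. It contains a
vertex axiom $\beta$ of $u$ if $\chi_{\scope(\beta)}$ satisfies~\eqref{eq:vertex} for $u$. It also
contains the global axiom, if there is one.

A narrow partial assignment $\sigma$ with domain $D$ is \emph{good} for $\chi$ if $\chi_\sigma$
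extends to a colouring in $\Sol(u)$ for some $u\in H(D)$. By the above, it then does so for every
$u\in H(D)$.

\begin{lemma}\label{lem:negative}
For every $\chi$, the TBox $\Tmc^\chi$ entails no goal, and it contains every axiom whose scope is
good.
\end{lemma}
\begin{proof}
If $\Tmc_x\subseteq\Tmc^\chi$, then $\chi_x$ satisfies all conditions, which is impossible. For the
second claim, all colourings in the sets $\Sol(u)$ satisfy~\eqref{eq:edge}, which settles the case of
step axioms. The scope of a vertex axiom of $v$ has domain $D=\{v\}\times[k]$. Then $v$ is isolated
in $G_D$, so $v\notin H(D)$, and a good scope satisfies~\eqref{eq:vertex} for $v$. \qed
\end{proof}

Let $\Rmc$ be a finite sound set of rules for $\Tmc$ and its goals. Put
\[
q:=2^{-\Delta\eta},\quad Q:=(|\Tmc|+|\Rmc|)(|P|m+1)^\theta,\quad
p:=\lceil q^{-1}\ln(2Q/q)\rceil,\quad \Lambda:=(p\eta)^\theta .
\]

\begin{definition}[Terms]
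The \emph{terms} of the objects are the narrow partial assignments generated by the following
clauses.
\begin{enumerate}
\item[(T1)] For each $\beta\in\Tmc$, the scope $\scope(\beta)$ is a term of $\beta$.
\item[(T2)] A narrow $\sigma$ is a term of $\alpha$ if there are candidates
$\kappa_1,\ldots,\kappa_p\supseteq\sigma$ for $\alpha$, not necessarily distinct, such that the sets
$\kappa_j\setminus\sigma$ are pairwise disjoint.
\end{enumerate}
Here a \emph{candidate} for $\alpha$ is a partial assignment with fewer than $\eta$ letters that
contains a term of $\alpha$, or contains a term of each premise of some rule in $\Rmc$ with
conclusion $\alpha$.
\end{definition}

Every term is a candidate. Every narrow candidate $\sigma$ is a term, as we may take
$\kappa_1=\cdots=\kappa_p=\sigma$. Only axioms of $\Tmc$ and conclusions of $\Rmc$ have terms, so there
are at most $Q$ pairs of an object and one of its terms.

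\begin{lemma}\label{lem:noterm}
No goal has a term.
\end{lemma}
\begin{proof}
Generate the terms one at a time. When (T2) first makes $\sigma$ a term of $\alpha$, fix the
candidates $\kappa_1,\ldots,\kappa_p$ that are used. Say that the pair $(\alpha,\sigma)$ \emph{fails}
if $\sigma$ is good, but every $\kappa_j$ has a narrow subset that is not good.

To bound the probability of this event, fix the values of $\chi$ on the letters of $\sigma$ so that
$\sigma$ is good. For each $j$, let $u_j$ be the vertex given by Lemma~\ref{lem:common} for the domain
of $\kappa_j$. Then $\chi_\sigma$ extends to some $c_j\in\Sol(u_j)$. With probability at least $q$,
the colours of the letters in $\kappa_j\setminus\sigma$ agree with $c_j$. In that case all narrow
subsets of $\kappa_j$ are good, by the choice of $u_j$. These $p$ events concern disjoint sets of
letters, so they are independent. Hence the pair fails with probability at most $(1-q)^p$, and the
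probability that some pair fails is at most $Q\exp(-pq)\le q/2$.

Assume that no pair fails. We claim that every object with a good term is derivable from
$\Tmc^\chi$, and use induction on the order in which the terms were generated. For (T1), this is
Lemma~\ref{lem:negative}. For (T2), some $\kappa_j$ has only good narrow subsets. The earlier terms
that made $\kappa_j$ a candidate for $\alpha$ are therefore good. So either $\alpha$, or every premise
of a rule with conclusion $\alpha$, is derivable, and the claim follows.

A term of a goal would be good with probability at least $q$. For some $\chi$ it would then be good
while no pair fails, and $\Rmc$ would derive the goal from $\Tmc^\chi$. By Lemma~\ref{lem:negative},
this contradicts soundness. \qed
\end{proof}

The next lemma adapts the proof of the sunflower lemma~\cite{ER60}.

\begin{lemma}\label{lem:few}
Every object $\alpha$ has at most $\Lambda$ minimal terms. Moreover, there is a set $X_\alpha$ of at
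most $\Lambda$ partial assignments, each with $\theta$ letters, such that every candidate for
$\alpha$ contains a term of $\alpha$ or a member of $X_\alpha$.
\end{lemma}
\begin{proof}
We build a tree of partial assignments with root $\emptyset$. A node is \emph{final}, and has no
children, if it is a term of $\alpha$ or has $\theta$ letters. Any other node $\sigma$ is narrow and
not a term, so it is not a candidate. Choose a maximal family of candidates $\kappa\supseteq\sigma$
for $\alpha$ whose remainders $\kappa\setminus\sigma$ are pairwise disjoint. By (T2) the family has
fewer than $p$ members, so the union $Y$ of their remainders has fewer than $p\eta$ letters. All
remainders are non-empty, so by maximality every candidate containing $\sigma$ meets $Y$. The
children of $\sigma$ are the sets $\sigma\cup\{y\}$ with $y\in Y$.

The tree has depth at most $\theta$, and hence at most $\Lambda$ final nodes. Descending from the
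root shows that every candidate contains a final node. Let $X_\alpha$ consist of the final nodes with
$\theta$ letters. A minimal term is a narrow candidate, so it contains, and thus equals, a final node
that is a term. \qed
\end{proof}

\begin{lemma}\label{lem:count}
For both choices in~\eqref{eq:choices}, the fraction of assignments $x$ such that $\Rmc$ derives a
goal from $\Tmc_x$ is at most
\[
|\Rmc|\,\Lambda^\eta\,m^{-\eta}+\cons(\Rmc)\,\Lambda\,m^{-\theta}.
\]
\end{lemma}
\begin{proof}
Say that $x$ \emph{sees} an object if $x$ contains one of its terms. It sees all axioms of $\Tmc_x$
and, by Lemma~\ref{lem:noterm}, no goal. So if $\Rmc$ derives a goal from $\Tmc_x$, then there is a
rule $\Bmc\to\alpha$ in $\Rmc$ such that $x$ sees all of $\Bmc$ but not $\alpha$.

For each rule we build a tree of partial assignments with root $\emptyset$, independently of $x$. A
node $\sigma$ is final if it has at least $\eta$ letters or contains a term of each premise.
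Otherwise, choose a premise with no term inside $\sigma$. The children of $\sigma$ are the partial
assignments of the form $\sigma\cup\tau$, where $\tau$ is a minimal term of that premise. Each step
adds a letter, so by Lemma~\ref{lem:few} there are at most $\Lambda^\eta$ final nodes, however many
premises the rule has.

If $x$ sees all of $\Bmc$, then descending from the root leads to a final node $\kappa\subseteq x$.
Either $\kappa$ has at least $\eta$ letters, or it is a candidate for $\alpha$. In the second case,
if $x$ does not see $\alpha$, then $x$ contains a member of $X_\alpha$. A partial assignment with $j$
letters is contained in a fraction $m^{-j}$ of all assignments. Summing over all rules in the first
case, and over all conclusions in the second, gives the bound. \qed
\end{proof}

It remains to choose $m$ and $k$. Long words bring the size of the TBox close to the number of
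words, and short words keep $\Lambda$ small.

\begin{theorem}\label{thm:general}
Let $a\ge2$, $K\ge a+1$ and $L\ge a(K+1)$ be fixed, and let the TBoxes $\Tmc(m,k)$ encode a fixed
$(a,L)$-robust graph. For every sufficiently large $n$, some $\Tmc(m,k)$ of size at most $n$ has the
following property. If $\Rmc$ is sound and $|\Rmc|\le n^K$, then the fraction of assignments $x$
such that $\Rmc$ derives a goal from $\Tmc_x$ is at most
\[
2^{O(\log^{3/4}n)}\cdot\min\left\{\frac{|\Rmc|}{n^{a+1}},\ \frac{\cons(\Rmc)}{n^a}+\frac1n\right\}.
\]
\end{theorem}
\begin{proof}
Let $c_0\ge1$ be a constant such that $\Tmc(m,k)$ has size at most $c_0km^{k+1}$. Take
$k:=\lceil\log^{1/4}n\rceil$, and let $m$ be the largest integer with $c_0km^{k+1}\le n$. Then
$m\le n^{1/k}\le2^{k^3}$ and $c_0k(2m)^{k+1}>n$. Consequently, $m^k\ge n/2^{O(k^3)}$.

For both choices in~\eqref{eq:choices} we have $\eta=O(k)$, $q^{-1}=2^{O(k)}$ and
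$\ln Q=O(\log n)=O(k^4)$. Thus $p=2^{O(k)}$, $\Lambda=2^{O(k^2)}$ and $\Lambda^\eta=2^{O(k^3)}$. Since
$\cons(\Rmc)\le|\Rmc|$, Lemma~\ref{lem:count} with the first choice bounds the fraction by
$2^{O(k^3)}|\Rmc|/n^{a+1}$. With the second choice it gives
$2^{O(k^3)}(|\Rmc|/n^{K+1}+\cons(\Rmc)/n^a)$, and $|\Rmc|/n^{K+1}\le1/n$. \qed
\end{proof}

We can now show that the exponents of Proposition~\ref{prop:upper} are optimal.

\begin{theorem}[Optimality of Completion]\label{thm:main}
Let $a=2$ for \EL{} and $a=3$ for \ELp, and fix an integer $K\ge a+1$. For every sufficiently large
$n$, there are a TBox of size at most $n$ in this logic and a single goal such that:
\begin{enumerate}
\item every correct set of rules has at least $n^{a+1-o(1)}$ rules;
\item every correct set of at most $n^K$ rules has at least $n^{a-o(1)}$ conclusions;
\item for $\varepsilon>0$, every sound set of at most $n^{a+1-\varepsilon}$ rules derives the goal from
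at most an $n^{-\varepsilon+o(1)}$ fraction of its MinAs.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the necklace or the Halin graph, with $L\ge a(K+1)$ a power of two. By
Lemmas~\ref{lem:encode} and~\ref{lem:robust}, Theorem~\ref{thm:general} applies. The sets $\Tmc_x$
are the MinAs, which gives~3. For a correct set of rules the fraction is $1$. This gives~2, and it
gives~1 when $|\Rmc|\le n^K$. For larger sets, 1 is immediate. \qed
\end{proof}

\begin{corollary}\label{cor:algorithms}
Consider a consequence-based algorithm that is correct for subsumption in \EL{} ($a=2$) or \ELp{}
($a=3$). For every sufficiently large $n$, there are a TBox of size at most $n$ and a goal such that:
\begin{enumerate}
\item the algorithm has at least $n^{a+1-o(1)}$ inferences;
\item every execution of its pinpointing extension makes at least $n^{a+1-o(1)}$ rule applications;
\item every monotone circuit for the pinpointing formula has at least $n^{a+1-o(1)}$ wires;
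\item the saturated state has at least $n^{a-o(1)}$ elements, provided that the algorithm has
polynomially many inferences, or a bounded number of premises per rule.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:main} with Lemma~\ref{lem:transfer}. For~4, choose $K$ larger than the
degree of the polynomial. If rules have at most $j$ premises, choose $K=a(j+1)+1$. A saturated state
with fewer than $n^a$ elements then admits at most $n^K$ inferences. \qed
\end{proof}

On the \EL{} TBoxes above, consequence-based pinpointing is slower than reasoning by a polynomial
factor. Given a sub-TBox, represent each edge by a Boolean $m^k\times m^k$ matrix, the product of the
$k$ matrices of its step axioms. Represent each vertex by the diagonal matrix of the words whose
vertex axioms are present. A bead corresponds to the entrywise conjunction of the matrix of its chord
with the product along its path. By Lemma~\ref{lem:encode}, the goal is entailed iff the product
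around the necklace has a non-zero diagonal entry. This takes $O(k)$ matrix products, and hence time
$O(n^{2.38})$~\cite{CW90}, whereas every pinpointing execution takes $n^{3-o(1)}$ steps.

\section{Dealing with Nominals}\label{sec:nominals}

With nominals, the assumption that a concept name $A$ is non-empty can affect all other concepts.
The known calculi for classification therefore keep a separate set of consequences for each
$A$~\cite{Kr10,KKS12}. We first recall this approach in order to count its rules, and then show that
the additional factor of $n$ cannot be avoided.

For each concept name $A$ of the TBox, take a copy of the rules in Table~\ref{tab:rules} with its own
derived premises and conclusions. Following~\cite{KKS12}, add to this copy objects $\nonempty(C)$,
which state that $C$ is non-empty, and the rules
\begin{gather*}
\emptyset\to\nonempty(A),\qquad \emptyset\to\nonempty(\{o\}),\qquad
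\{\nonempty(C),\,C\sqsubseteq\exists r.D\}\to\nonempty(D),\\
\{C\sqsubseteq\{o\},\,D\sqsubseteq\{o\},\,\nonempty(D)\}\to C\sqsubseteq D .
\end{gather*}
A final rule derives each goal $A\sqsubseteq B$ from the same inclusion in the copy for $A$.

\begin{proposition}\label{prop:uppernom}
Let $a=3$ for \ELO{} and $a=4$ for \ELOp. For a TBox of size $n$, this gives a set of $O(n^{a+1})$
rules with $O(n^a)$ conclusions that is correct for classification.
\end{proposition}
\begin{proof}
There are $O(n)$ copies, and each adds $O(n^3)$ rules and $O(n^2)$ conclusions to those counted in
Proposition~\ref{prop:upper}. Fix a sub-TBox. Everything derived in the copy for $A$ holds in all
models of its normal form in which $A$ is non-empty, which gives soundness.

For completeness, consider the copy for $A$. If $C\sqsubseteq D$ is derived, then by induction on
derivations, every inclusion derived with left-hand side $D$ is also derived with left-hand side $C$.
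Among the basic concepts derived to be non-empty, let $C\sim D$ if $C=D$, or if $C\sqsubseteq\{o\}$
and $D\sqsubseteq\{o\}$ are derived for some $o$. Related concepts have the same derived right-hand
sides, so $\sim$ is an equivalence. Take its classes as the domain, and interpret $o$ as
$[\{o\}]$. Put $[C]$ into a concept name $B$ if $C\sqsubseteq B$ is derived, and $([C],[D])$ into $r$
if $C\sqsubseteq\exists r.D'$ is derived for some $D'\sim D$. Then $[C]$ belongs to a basic concept
$E$ iff $C\sqsubseteq E$ is derived. Closure under Rules~2--7 and the rules for $\nonempty$ makes this
a model of the normal form. Its element $[A]$ refutes every goal $A\sqsubseteq B$ that is not
derived. \qed
\end{proof}

For the lower bound, let $G$ be the necklace or the Halin graph. Obtain $\widehat G$ by adding an
unmarked vertex, the \emph{hub}, with a concept edge to each marked vertex. The vertex axiom of the
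hub for the word $w$ is
\[
A_w\sqsubseteq A\sqcap\{o\}\sqcap F_w ,
\]
where $A_w$ is a new concept name and $F_w$ is the conjunction of the names $z^0_w$ over all edges
$z$ leaving the hub. The global axiom is $\top\sqsubseteq\exists t'.\{o\}$, for a new role name $t'$.
If $z$ leads from the hub to $u$, then the first vertex axiom of $u$ and $w$ receives the additional
conjunct $\exists t'.z^k_w$ on its left-hand side. The goals are all inclusions $A_w\sqsubseteq B$.

\begin{lemma}\label{lem:hub}
These TBoxes encode $\widehat G$. The graph $\widehat G$ is $(3,L)$-robust if $G$ is the necklace,
and $(4,L)$-robust if $G$ is the Halin graph.
\end{lemma}
\begin{proof}
Let $x$ give the word $w$ to the hub. In a model of $\Tmc_x$ in which $A_w$ is non-empty, the
individual $o$ belongs to $z^k_{x_u}$ for each edge $z$ from the hub to a vertex $u$. By the global
axiom, all additional conjuncts in $\Tmc_x$ hold everywhere. Lemma~\ref{lem:encode} then shows that
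the model satisfies $A\sqsubseteq B$. Hence $\Tmc_x\models A_w\sqsubseteq B$.

Conversely, let $\Tmc'\models A_w\sqsubseteq B$. Repeat the construction from the proof of
Lemma~\ref{lem:encode}, starting with $\delta$ in $A_w$ and interpreting $o$ as $\delta$. The global
axiom, if present, is applied by adding $t'$-edges to $\delta$. No name $A_{w'}$ occurs on a
right-hand side, so the only hub axiom that can apply is the one for $w$, at $\delta$. The result is
thus a model of $\Tmc'$, and the backward tracing finds words and chains for all of $G$ as before.
The axioms found for the marked vertices were applied, so their additional conjuncts held. Therefore
$\Tmc'$ also contains the global axiom, the hub axiom for $w$, and the chain from $w$ to $x_u$ for each
marked vertex $u$.

For robustness, if the hub is deleted, then one vertex fewer is deleted from $G$, and
Lemma~\ref{lem:robust} applies. Otherwise the hub connects all remaining marked vertices, of which
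there are at least $3L-4>3L/2$. \qed
\end{proof}

\begin{theorem}\label{thm:nominals}
Let $a=3$ for \ELO{} and $a=4$ for \ELOp, and fix an integer $K\ge a+1$. For every sufficiently large
$n$, there is a TBox of size at most $n$ in this logic, with a single nominal, such that every set of
rules that is correct for classification has at least $n^{a+1-o(1)}$ rules. If it has at most $n^K$
rules, then it has at least $n^{a-o(1)}$ conclusions.
\end{theorem}
\begin{proof}
A set of rules that is correct for classification is correct for the goals $A_w\sqsubseteq B$. Apply
Theorem~\ref{thm:general} to $\widehat G$, using Lemma~\ref{lem:hub} with $L\ge a(K+1)$ a power of
two. \qed
\end{proof}

With the same proofs, Corollary~\ref{cor:algorithms} extends to classification in these two logics,
and Part~3 of Theorem~\ref{thm:main} extends to the MinAs of the goals $A_w\sqsubseteq B$ taken
together. This completes Table~\ref{tab:results}.

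\section{Conclusions}

We determined the exponents of consequence-based reasoning in \EL{} and in its extensions with role
chains and nominals. Among sets of rules that are correct for all sub-ontologies, completion has the
optimal worst-case number of inferences up to a factor $n^{o(1)}$. Among those of polynomial size,
the same holds for its number of consequences. Role chains cost one factor of $n$, and nominals cost
another in classification. In particular, no choice of auxiliary variables lowers the worst-case
exponent of the Horn encodings of inferences used for pinpointing.

Two limits of the results should be kept in mind. First, a reasoner that only decides entailment may
skip inferences in a way that is valid for the whole ontology but not for its subsets. Our bounds do
not apply to the work of such a reasoner, and the time complexity of subsumption for unrestricted
algorithms is not settled here. Second, a pinpointing execution may apply the same rule many times.
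For the length of executions, and for acyclic circuits, we have therefore proved only lower bounds.

Theorem~\ref{thm:general} does not depend on the logic: it applies to any ontology language in which
a robust graph can be encoded. As future work, it could be used to find the exponents of other
tractable languages, such as OWL~2~RL, and of the restricted role chains studied in~\cite{KKS11}. It
would also be interesting to reduce the remaining gap of $2^{O(\log^{3/4}n)}$ to a polylogarithmic
one.

\end{document}
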